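# Max-min Fairness Rate Control in Wireless Networks: A Proof of Geometric Convergence by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract—** Weighted max-min fair flow rates in a wireless network with receiver noise and linear power constraints can be computed by a simple power update. Cai, Tan and Low used nonlinear Perron-Frobenius theory to prove that it converges geometrically to an optimal solution. Their link rate function $C$ increases strictly from $0$ with finite initial slope, and $x/C(x)$ is nondecreasing and concave. Can the convergence be read off from the update itself? We show that after each update, the load of every link is a weighted average of the previous loads and one common number. Receiver noise keeps the weight of this number away from zero. This identity gives a short, self-contained proof of the full theorem, with an explicit rate and with no fixed-point theorem or projective metric. Without concavity it still gives convergence, which is geometric if $C$ has a continuous, positive derivative near the optimal SINRs. An example shows that this positivity cannot be omitted.

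**Index Terms—** Max-min fairness, power control, wireless network, averaging, geometric convergence

## I. INTRODUCTION

Wireless links that share a spectrum band interfere with one another. Raising the power of one link increases its capacity at the expense of the others, so fair end-to-end rates have to be chosen together with the transmit powers. Cai, Tan and Low [1] solved this problem for weighted max-min fairness. In their algorithm, each link multiplies its power by its *load*, the ratio of its weighted demand to its capacity. All powers are then rescaled to meet the power budget. Their main result [1, Theorem 1] is that the iteration converges geometrically to an optimal solution when the link rate function $C$ satisfies basic regularity and monotonicity conditions and $x/C(x)$ is concave.

The proof in [1] decouples rates from powers and uses three lemmas on optimal solutions to reach a conditional eigenvalue problem. It checks that the associated map is concave and remains positive on the boundary of the orthant. Convergence then comes from Krause's concave Perron-Frobenius theorem [2]. The standard proof of that theorem establishes a contraction in Hilbert's projective metric, applies a fixed-point theorem, and converts the result back to a norm [3].

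Related analyses also rest on fixed-point theory. Nuzman [4] proved convergence of the normalized iteration for the standard interference functions of Yates [5]. The Perron-Frobenius approach is developed further in [6], [7], and recent treatments such as [8], [9] draw their convergence statements from these general results. For the unnormalized iteration of a positive concave map with a fixed point, Piotrowski and Cavalcante [10] prove geometric convergence through Thompson's metric.

We instead follow the loads along a single run of the algorithm. One update involves only two SINR values at each link, so $x/C(x)$ can be replaced, with no error, by its chord through those two values. The new loads are then explicit weighted averages. We make two contributions:

1. We prove [1, Theorem 1] in full from this identity, a geometric series, and one comparison of SINRs. The proof constructs the optimal solution and gives an explicit convergence factor. It also shows that the flow rates are nondecreasing, which is stated without proof in [1, Remark 1].
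2. We use the same identity to prove convergence without concavity, under conditions C1-C3 below. The convergence is geometric if $C'$ is continuous and positive near the optimal SINRs. This is [1, Theorem 5] with positivity of $C'$ added to the hypotheses for the rate. The proof in [1] uses this positivity, and we show that the stated rate can fail without it.

The linear ingredients are classical. That averaging with a common weight shrinks the range of a vector is the argument of Markov and Doeblin for stochastic matrices (see [11]). Loads are the analogue of Collatz's ratios [12], and their range is an oscillation in the sense of Hopf (see [13]). Our SINR comparison is the usual extremal-ratio argument, as in [5]. Our constant $\delta$ compares the update at zero power with the update at full power, and a constant of this kind appears in [10, Proposition 1]. What we add is the chord substitution, through which the linear averaging argument applies directly to the nonlinear, normalized iteration.

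Section II gives the model, and Section III contains the proofs. Section IV presents two examples, and Section V concludes.

We use the following notation.

- Vectors and matrices are in boldface, and inequalities between them are entrywise.
- $\mathbf e_l$ is the $l$th coordinate vector, and $\mathbf 1$ is the all-one vector.
- A sequence converges *geometrically* if its distance to its limit is $O(\theta^k)$ for some $0<\theta<1$.

## II. SYSTEM MODEL

The model is that of [1]. There are $L$ links and $S$ sources. Source $s$ has rate $r_s$ and weight $\nu_s>0$, and it uses at least one link. The routing matrix has $R_{ls}=1$ if source $s$ uses link $l$, and $R_{ls}=0$ otherwise. The weighted demands and the set of busy links are
$$\mathbf w=\mathbf R\boldsymbol\nu,\qquad \mathcal K=\{\,l\mid w_l>0\,\}.$$

Let $\mathbf F\ge\mathbf 0$ contain the cross gains and $\mathbf v>\mathbf 0$ the noise powers, both divided by the direct gains. For powers $\mathbf p\ge \mathbf 0$, the interference plus noise, signal-to-interference-plus-noise ratio, and capacity of link $l$ are
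$$I_l(\mathbf p)=(\mathbf{Fp})_l+v_l,\qquad \mathsf{SINR}_l(\mathbf p)=\frac{p_l}{I_l(\mathbf p)},\qquad c_l(\mathbf p)=C(\mathsf{SINR}_l(\mathbf p)).$$
Throughout, the link rate function satisfies three conditions.

- **C1.** $C$ is defined on $[0,\infty)$.
- **C2.** $C$ is continuous and strictly increasing, $C(0)=0$, and $C'(0)$ exists and is finite.
- **C3.** $h(x)=x/C(x)$ is nondecreasing for $x>0$.

These conditions give $C'(0)\ge C(1)>0$. We extend $h$ continuously by $h(0)=1/C'(0)>0$. In [1], it is also assumed that $C$ is continuously differentiable and that all cross gains are positive. Our main theorem needs neither assumption.

The power constraint is $\mathbf{Dp}\le\bar{\mathbf p}$, where $\bar{\mathbf p}>\mathbf 0$ and $\mathbf D\ge\mathbf 0$ has no zero column. For $\mathbf p\ge\mathbf 0$, write
$$\|\mathbf p\|=\max_m\frac{(\mathbf{Dp})_m}{\bar p_m}.$$
This quantity is positively homogeneous, nondecreasing in $\mathbf p$, and positive for $\mathbf p\neq\mathbf 0$. The fairness problem is
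$$\begin{aligned}\underset{\mathbf r,\,\mathbf p}{\text{maximize}}\quad&\min_s\frac{r_s}{\nu_s}\\ \text{subject to}\quad&\mathbf{Rr}\le\mathbf c(\mathbf p),\quad \|\mathbf p\|\le1,\quad \mathbf p\ge\mathbf 0.\end{aligned}\tag{1}$$

## III. JOINT RATE AND POWER CONTROL BY LOAD AVERAGING

### A. Link Loads

Let $\mathcal P$ be the set of power vectors that are positive on $\mathcal K$, vanish off $\mathcal K$, and satisfy $\|\mathbf p\|=1$. The *load* of a busy link is
$$y_l(\mathbf p)=\frac{w_l}{c_l(\mathbf p)}.$$
Write $y_{\min}(\mathbf p)$ and $y_{\max}(\mathbf p)$ for the extreme loads, and let $\Delta(\mathbf p)=y_{\max}(\mathbf p)-y_{\min}(\mathbf p)$. We call $\mathbf p\in\mathcal P$ *balanced* if $\Delta(\mathbf p)=0$.

The *update* of $\mathbf p$ is the vector $\mathbf p^+\in\mathcal P$ given by
$$\lambda\,p_l^+=y_l(\mathbf p)\,p_l\qquad\forall\,l\in\mathcal K,\tag{2}$$
where $\lambda>0$ is determined by $\|\mathbf p^+\|=1$. If $\mathbf p\in\mathcal P$, taking norms in $y_{\min}(\mathbf p)\mathbf p\le\lambda\mathbf p^+\le y_{\max}(\mathbf p)\mathbf p$ gives
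$$y_{\min}(\mathbf p)\le\lambda\le y_{\max}(\mathbf p).\tag{3}$$

The next two lemmas say that the update averages the loads and that equal loads are optimal.

**Lemma 1:** Let $\mathbf p\in\mathcal P$ and $l\in\mathcal K$. Suppose $a,b\ge0$ satisfy $h(x)=a+bx$ at both $x=\mathsf{SINR}_l(\mathbf p)$ and $x=\mathsf{SINR}_l(\mathbf p^+)$. Then $y_l(\mathbf p^+)$ is a weighted average of $\lambda$ and the loads $y_j(\mathbf p)$, $j\in\mathcal K$, in which $\lambda$ has weight $a\,v_l\,c_l(\mathbf p)/p_l$.

**Lemma 2:** Suppose $\mathbf p\in\mathcal P$ is balanced, with common load $y$. Then $(\boldsymbol\nu/y,\mathbf p)$ is optimal for (1). No other vector in $\mathcal P$ is balanced.

*Proof of Lemma 1:* Write $y_j=y_j(\mathbf p)$. We have
$$\frac{p_l}{c_l(\mathbf p)}=I_l(\mathbf p)\,h(\mathsf{SINR}_l(\mathbf p))=aI_l(\mathbf p)+bp_l,$$
and the same holds with $\mathbf p^+$ in place of $\mathbf p$. Hence, by (2),
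$$y_l(\mathbf p^+)=\frac{\lambda p_l^+/c_l(\mathbf p^+)}{p_l/c_l(\mathbf p)}
=\frac{\sum_{j\in\mathcal K}aF_{lj}p_j\,y_j+bp_l\,y_l+av_l\,\lambda}{\sum_{j\in\mathcal K}aF_{lj}p_j+bp_l+av_l}.\tag{4}$$
This is the required average, and its denominator equals $p_l/c_l(\mathbf p)$. ∎

*Proof of Lemma 2:* The pair is feasible because $\mathbf R\boldsymbol\nu/y=\mathbf c(\mathbf p)$, and its value is $1/y$. Let $(\mathbf r,\mathbf q)$ be any feasible pair, with value $\tau$. Let $\alpha=\min_{j\in\mathcal K}q_j/p_j$, attained at link $l$. Then $\mathbf q\ge\alpha\mathbf p$, so $\alpha\le\|\mathbf q\|\le1$ and
$$\mathsf{SINR}_l(\mathbf q)\le\frac{\alpha p_l}{\alpha(\mathbf{Fp})_l+v_l}\le\mathsf{SINR}_l(\mathbf p).\tag{5}$$
Therefore $\tau w_l\le(\mathbf{Rr})_l\le c_l(\mathbf q)\le c_l(\mathbf p)=w_l/y$, which proves optimality.

If $\alpha<1$, the second inequality in (5) is strict, and $\tau<1/y$. Every optimal pair thus has $\mathbf q\ge\mathbf p$. Two balanced vectors would each dominate the other, so they coincide. ∎

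### B. Convergence of Flow Rates and Powers

In our notation, Algorithm 2 of [1] reads as follows.

**Algorithm 1 (Weighted Max-Min Fair Rate Control [1]):** Choose $\mathbf p(0)$ positive on $\mathcal K$ and zero elsewhere. For $k=0,1,2,\ldots$:

1) Update and normalize the powers by (2): $\mathbf p(k+1)=\mathbf p(k)^+$.
2) Set the flow rates: $\mathbf r(k+1)=\boldsymbol\nu/y_{\max}(\mathbf p(k+1))$.

Note that $\mathbf p(k)\in\mathcal P$ for all $k\ge1$. For $l\in\mathcal K$, let $\hat p_l=1/\|\mathbf e_l\|$ be the largest feasible power of link $l$, and put $\hat p_l=0$ otherwise. Define
$$\delta=\min_{l\in\mathcal K}\frac{v_l\,c_l(\hat{\mathbf p})}{C'(0)\,\hat p_l}>0.$$

**Theorem 1:** Suppose C1-C3 hold and $x/C(x)$ is concave. From any initial point of Algorithm 1, $(\mathbf r(k),\mathbf p(k))$ converges to an optimal solution $(\mathbf r_*,\mathbf p_*)$ of (1), and the limit does not depend on that point. The rates $\mathbf r(k)$ are nondecreasing, and the powers converge geometrically. Specifically, $\delta\le1$ and, for all $l\in\mathcal K$ and $k\ge1$,
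$$\left|\log\frac{p_l(k)}{p_{*l}}\right|\le\frac{\Delta(\mathbf p(1))}{\delta\,y_{\min}(\mathbf p(1))}\,(1-\delta)^{k-1}.\tag{6}$$

*Proof of Theorem 1:* First, we show that each update shrinks the range of the loads. Fix $\mathbf p\in\mathcal P$ and $l\in\mathcal K$. Let $a+bx$ be the chord of $h$ through $\mathsf{SINR}_l(\mathbf p)$ and $\mathsf{SINR}_l(\mathbf p^+)$, taken horizontal if these two values coincide. Since $h$ is nondecreasing and concave, $b\ge0$ and $a\ge h(0)=1/C'(0)$. Since $\mathbf p\le\hat{\mathbf p}$, conditions C2 and C3 give, in turn,
$$\frac{c_l(\mathbf p)}{p_l}\ge\frac{C(p_l/I_l(\hat{\mathbf p}))}{p_l}\ge\frac{c_l(\hat{\mathbf p})}{\hat p_l}.\tag{7}$$
So $\lambda$ has weight at least $\delta$ in Lemma 1, and in particular $\delta\le1$. By (3), every new load lies in the interval
$$\delta\lambda+(1-\delta)\,[\,y_{\min}(\mathbf p),\,y_{\max}(\mathbf p)\,].\tag{8}$$
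This interval does not depend on $l$, lies inside the old range of the loads, and has length $(1-\delta)\Delta(\mathbf p)$. Hence, for $k\ge1$, the ranges are nested and
$$\Delta(\mathbf p(k))\le(1-\delta)^{k-1}\Delta(\mathbf p(1)).$$

Next, we pass to the powers. By (2) and (3), $p_l(k+1)/p_l(k)$ is a ratio of two numbers in the $k$th range. Therefore
$$|\log p_l(k+1)-\log p_l(k)|\le\frac{\Delta(\mathbf p(k))}{y_{\min}(\mathbf p(1))}.\tag{9}$$
Summing the geometric series shows that $\log p_l(k)$ has a finite limit $\log p_{*l}$ and that (6) holds. The powers themselves converge geometrically because $|p_l(k)-p_{*l}|\le\hat p_l\,|\log(p_l(k)/p_{*l})|$.

By continuity, $\mathbf p_*\in\mathcal P$ and $\Delta(\mathbf p_*)=0$. Since the ranges are nested, $\mathbf r(k)$ is nondecreasing, and its limit is $\mathbf r_*=\boldsymbol\nu/y_{\max}(\mathbf p_*)$. By Lemma 2, the limiting pair is optimal and is the same for all initial points. ∎

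### C. Extension to Link Rate Functions Without Concavity

Concavity was used only to bound the intercept of the chord from below. The intercept is positive even without it.

**Theorem 2:** Suppose C1-C3 hold. From any initial point of Algorithm 1, $(\mathbf r(k),\mathbf p(k))$ converges to an optimal solution $(\mathbf r_*,\mathbf p_*)$ of (1). If, in addition, $C$ has a continuous and positive derivative near $\mathsf{SINR}_l(\mathbf p_*)$ for every $l\in\mathcal K$, then $\mathbf p(k)$ converges geometrically.

*Proof of Theorem 2:* Consider the chord of $h$ through distinct points $x,z>0$, with intercept $a$ and slope $b$. By C3, $b\ge0$. Subtracting $1/C(z)=a/z+b$ from $1/C(x)=a/x+b$ gives
$$a=h(x)h(z)\,\frac{C(z)-C(x)}{z-x}>0.\tag{10}$$
If $x=z$, we again take $a=h(x)>0$ and $b=0$. Lemma 1 thus applies at every $\mathbf p\in\mathcal P$, and (8) holds with $\delta$ replaced by the smallest weight of $\lambda$ over the busy links, which is positive. Hence the ranges of the loads are still nested, and $\Delta(\mathbf p^+)<\Delta(\mathbf p)$ unless $\mathbf p$ is balanced.

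Let $\mathbf q$ be any limit point of the bounded sequence $\mathbf p(k)$. Nesting gives $c_l(\mathbf q)\ge w_l/y_{\max}(\mathbf p(1))>0$ for $l\in\mathcal K$, so $\mathbf q\in\mathcal P$. The sequence $\Delta(\mathbf p(k))$ is nonincreasing for $k\ge 1$, and both $\Delta$ and the update are continuous on $\mathcal P$. It follows that
$$\Delta(\mathbf q)=\lim_{k\to\infty}\Delta(\mathbf p(k))=\Delta(\mathbf q^+),$$
so $\mathbf q$ is balanced. By Lemma 2, there is only one such limit point $\mathbf p_*$. Thus $\mathbf p(k)\to\mathbf p_*$ and $\mathbf r(k)\to\boldsymbol\nu/y_{\max}(\mathbf p_*)$, and this pair is optimal.

Finally, suppose the derivative condition holds. For each busy link, both endpoints of the chord at step $k$ tend to $\mathsf{SINR}_l(\mathbf p_*)$. By (10), the mean value theorem and $h\ge h(0)>0$, the intercepts are bounded away from zero for large $k$. The bound (7) did not use concavity, so the weights of $\lambda$ are also bounded away from zero. Then $\Delta(\mathbf p(k))$ decays geometrically, and summing (9) completes the proof. ∎

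*Remark 1:* The convergence assertion of Theorem 2, without the rate, can also be deduced from Nuzman's theorem [4], as restated in [9, Proposition 1].

*Remark 2:* Theorem 5 of [1] assumes at least three busy links and positive cross gains, neither of which is needed here. It claims a geometric rate without assuming that $C'>0$ at the optimal SINRs. Its proof infers this inequality from the strict monotonicity of $C$, which does not imply it. Example 2 below shows that the rate can indeed fail. Theorem 1 of [1] is not affected.

## IV. EXAMPLES

In both examples each link carries one single-hop flow of unit weight, so $\mathbf w=\mathbf 1$.

*Example 1 (The factor $1-\delta$ is attained):* Take two links with $C(x)=x$, $F_{12}=F_{21}=g>0$, $F_{11}=F_{22}=0$, $\mathbf v=\mathbf 1$, and constraints $p_1,p_2\le1$. Then $\mathbf p_*=\hat{\mathbf p}=\mathbf 1$ and $\delta=1/(1+g)$. For $0<t<1$, the update sends $(1,t)$ to $((1+gt)/(1+g),\,1)$. By symmetry, the distance to $\mathbf p_*$ is multiplied by exactly $g/(1+g)=1-\delta$ at every step.

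*Example 2 (A vanishing derivative can destroy the geometric rate):* Let
$$C(x)=\begin{cases}1+(x-1)^3,&0\le x\le3/2,\\ 3x/4,&x\ge3/2.\end{cases}$$
This function is continuously differentiable and strictly increasing, with $C(0)=0$, $C'(0)=3$ and $C'(1)=0$. Condition C3 holds because $C(x)/x$ equals the decreasing function $x^2-3x+3$ on $(0,3/2]$ and is constant afterwards.

Take three links with $F_{ll}=0$, $F_{lj}=1/4$ for $j\ne l$, $v_l=1/2$, and the constraint $p_1+p_2+p_3\le3$. All stated hypotheses of [1, Theorem 5] hold. On $\mathcal P$ we have $\mathsf{SINR}_l(\mathbf p)=4p_l/(5-p_l)$. Hence $\mathbf p_*=\mathbf 1$ and $y_l(\mathbf p)=\phi(p_l)$, where $\phi$ is strictly decreasing and $\phi(t)=1+O(|t-1|^3)$.

Start in $\mathcal P$ and let $\varepsilon_k=\max_l|p_l(k)-1|$. The ranges of the loads are nested, so the ranges of the powers are nested too, and $\varepsilon_k$ is nonincreasing. By (2) and (3), there is a constant $\kappa$ such that $|p_l(k+1)-p_l(k)|\le\kappa\varepsilon_k^3$ whenever $\varepsilon_k\le1/2$. Choose the starting point so that $0<\varepsilon_0\le1/2$ and $\kappa\varepsilon_0^2<1$. Then
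$$\varepsilon_{k+1}\ge\varepsilon_k(1-\kappa\varepsilon_k^2)>0\qquad\forall\,k.$$
By Theorem 2, $\varepsilon_k\to0$. Thus $\varepsilon_{k+1}/\varepsilon_k\to1$, and the convergence is not geometric.

## V. CONCLUSIONS

The power update of Cai, Tan and Low averages the link loads, as one sees by replacing $x/C(x)$ with a chord. Under C1-C3 and concavity of $x/C(x)$, receiver noise makes the range of the loads shrink by a fixed factor at each step. The powers therefore converge geometrically to a balanced vector, which is optimal. Without concavity the same identity gives convergence, and it gives a geometric rate when $C'$ is continuous and positive near the optimal SINRs.
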